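# How far log-concave irrelevant features can speed up the nearest-neighbor classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a two-class problem have $n$ features with an arbitrary density, and append any number of irrelevant features, independent of the pattern and its class, with a log-concave joint density. If $P_M$ and $Q_M$ are the nearest-neighbor error probabilities with $M$ reference patterns before and after this change, and $P_B$ is the Bayes error, we show that

$$Q_M-P_B\ \ge\ \max\left\{C^{-n}(P_M-P_B)^2,\ \frac{P_M-P_B}{M}\right\},$$

where $C$ is an absolute constant. For errors of order at least $1/M$, examples attain this bound apart from a constant factor and the value of $C$. Among problems with $P_B=0$ and convergence exponent $\alpha$, the largest exponent obtainable with such features is exactly $\min(2\alpha,\alpha+1)$. If the original features have finite logarithmic moments of all orders, it is $\alpha$ for $\alpha<1$ and jumps to $\alpha+1$ for $\alpha\ge1$.

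## 1 INTRODUCTION

Irrelevant features are a familiar weakness of the nearest-neighbor classifier. Snapp, Psaltis and Venkatesh (1991) found that, for smooth problems, its error approaches the limit of Cover and Hart (1967) at the rate $M^{-2/n}$. Their numerical experiment raises $n$ by appending independent normal coordinates to a one-dimensional problem, and they conclude that selecting fewer features may improve the rate. This suggests a distribution-free strengthening of their result: that irrelevant features can never speed up the classifier.

We determine how far this strengthening holds when the irrelevant features have a log-concave density. Such features can square the excess error, but in a fixed dimension they can do no more. For problems with zero Bayes error, we also find the largest possible gain in the convergence exponent, with and without a tail condition.

The closest earlier analyses are the expansions for smooth problems of Psaltis, Snapp and Venkatesh (1994) and Snapp and Venkatesh (1998), and the study of irrelevant Boolean attributes by Langley and Iba (1993). Noise features are known to help least squares (Kobak, Lomond and Sanchez, 2020) and bagging (Mentch and Zhou, 2022) in some cases. We know of no earlier distribution-free limit on the help they can give the nearest-neighbor rule.

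## 2 CLASSIFICATION WITH IRRELEVANT FEATURES

We use the following model.

> A pattern has a class $\theta\in\{\omega_1,\omega_2\}$ and a feature vector $\mathbf x\in\mathbf R^n$ with a density. It also carries an irrelevant vector $\mathbf z\in\mathbf R^m$, which has a density and is independent of $(\mathbf x,\theta)$. An input pattern and $M$ reference patterns are drawn independently.

Let $P_M$ be the probability that the Euclidean nearest-neighbor rule errs when it uses $\mathbf x$, and $Q_M$ the probability that it errs when it uses $(\mathbf x,\mathbf z)$. Both problems have the same Bayes rule $\theta^*(\mathbf x)$ and Bayes error $P_B$. With $w(\mathbf x)=|P(\omega_1\mid\mathbf x)-P(\omega_2\mid\mathbf x)|$, every classifier satisfies

$$P(\text{error})-P_B=E\big[w(\mathbf x)\,1\{\text{decision}\ne\theta^*(\mathbf x)\}\big].\tag{1}$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute, except in Sections 4.2 and 5.2, where they may depend on the distributions and the chosen exponents.

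### 2.1 LOG-CONCAVE FEATURES

Log-concave densities include all normal densities and all uniform densities on convex bodies. We need two published facts about them, due respectively to Prékopa (1973) and to Carbery and Wright (2001).

**Theorem 1** *(a) Integrating a log-concave function over some of its variables gives a log-concave function of the others.*

*(b) If $\mathbf z$ has a log-concave density and $f$ is a nonzero polynomial of degree at most two, then for all $s>0$,*

$$\Pr(|f(\mathbf z)|\le s)\le C\big(s/E|f(\mathbf z)|\big)^{1/2}.$$

## 3 THE SQUARE LAW

Our main result requires no smoothness or tail condition on $\mathbf x$.

**Theorem 2** *If $\mathbf z$ has a log-concave density, then for every $M\ge1$,*

$$Q_M-P_B\ \ge\ \max\left\{C^{-n}(P_M-P_B)^2,\ \frac{P_M-P_B}{M}\right\}.$$

The constant does not depend on the number of irrelevant features or on their scale. The next theorem shows that the square, the exponential factor and the factor $1/M$ are all needed, and that log-concavity cannot be dropped.

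**Theorem 3** *(a) For every $n$, every density of $\mathbf z$, and $1/M\le\varepsilon\le1/4$, there is a problem with $P_B=0$ and*

$$c\varepsilon\le P_M\le C\varepsilon,\qquad Q_M\le C\big(e^{-n/8}\varepsilon^2+\varepsilon/M\big).$$

*(b) For every $M$, there are a problem with $n=3$ and $P_B=0$, and one irrelevant feature whose density need not be log-concave, such that $P_M\ge c$ and $Q_M\le CM^{-1/2}$.*

The mechanism in (a) is simple. An input may be slightly closer to one pattern of the wrong class than to a large cluster of the right class. An irrelevant feature breaks this near tie at random, and the cluster usually wins.

### 3.1 THE CONVERGENCE EXPONENT

Now fix the distributions, suppose $P_B=0$, and put

$$\alpha=\liminf_{M\to\infty}\frac{\log(1/P_M)}{\log M},\qquad \beta=\liminf_{M\to\infty}\frac{\log(1/Q_M)}{\log M}.$$

Call $\mathbf x$ *tame* if every moment of $\log(1+\|\mathbf x\|)$ is finite. This holds whenever $\|\mathbf x\|$ has a finite moment of some positive order.

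**Theorem 4** *For $P_B=0$ and $0<\alpha<\infty$, the largest possible value of $\beta$ is as follows.*

| | $\mathbf z$ log-concave | $\mathbf z$ normal |
|---|---|---|
| $\mathbf x$ with any density | $\min(2\alpha,\alpha+1)$ | $\min(2\alpha,1)$ |
| $\mathbf x$ tame, $\alpha<1$ | $\alpha$ | $\alpha$ |
| $\mathbf x$ tame, $\alpha\ge1$ | $\alpha+1$ | $1$ |

*The entries are upper bounds for all $n$ and $m$. Each is attained with $n=2$, $m=1$, and $P_M=M^{-\alpha+o(1)}$, taking $\mathbf z$ uniform on $[0,1]$ in the first column and standard normal in the second.*

Thus one normal coordinate can change the exponent from $1/2$ to $1$, but only if the original features have extremely heavy tails.

## 4 THE LOWER BOUNDS

We repeatedly use the volume bound: a ball of radius $R$ in $\mathbf R^n$ contains at most $(1+2R/s)^n$ points that are $s$-separated.

### 4.1 PROOF OF THE SQUARE LAW

Fix a value $\mathbf z_0$ for the input's irrelevant vector. Let $F$ be the distribution function of $D=\|\mathbf z-\mathbf z_0\|^2$.

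**Lemma 1** *For each integer $k\ge1$ there is a unique $t_k$ with $F(t_k)=2^{-k}$. The numbers $r_k=(t_k-t_{k+n})^{1/2}$ satisfy $c\,r_k\le r_{k+1}\le r_k$.*

*Proof.* The function $F$ is continuous. The set $\{(\mathbf z,t):\|\mathbf z-\mathbf z_0\|^2\le t\}$ is convex, so $F$ is log-concave by Theorem 1(a). Hence $F$ is strictly increasing where $0<F<1$, and the gaps $\Delta_k=t_k-t_{k+1}$ are nonincreasing.

Put $t_0=\infty$ and condition on $D\le t_{k-1}$. The conditional density of $\mathbf z$ is log-concave, and under it

$$E|D-t_{k+1}|\ge\Delta_k/2,\qquad \Pr(|D-t_{k+1}|\le\Delta_{k+1})\ge1/8.$$

Theorem 1(b) gives $\Delta_{k+1}\ge c\Delta_k$. Summing $n$ consecutive gaps proves the lemma. ∎

Next fix $N=M+1$ distinct points $\mathbf x_i$ with labels $\theta_i$. Suppose each has a unique nearest neighbor $\mathbf x_{i'}$, at distance $d_i$. Let the $D_j$ be independent copies of $D$. Let $e_i$ be the probability that the index $j\ne i$ minimizing $\|\mathbf x_i-\mathbf x_j\|^2+D_j$ has $\theta_j\ne\theta_i$.

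**Lemma 2** *For every $\eta>0$, at most $C^n\eta N$ indices satisfy both $\theta_{i'}\ne\theta_i$ and $e_i\le\eta$.*

*Proof.* Call these indices *repaired*.

*Step 1: weights and levels.* Choose $T_i$ so that the numbers

$$v_{ij}=F(T_i-\|\mathbf x_i-\mathbf x_j\|^2),\qquad j\ne i,$$

sum to $1/2$. With probability at least $v_{ij}/2$, the index $j$ is the only one with $\|\mathbf x_i-\mathbf x_j\|^2+D_j\le T_i$. Therefore

$$\sum_{j:\,\theta_j\ne\theta_i}v_{ij}\le2e_i.\tag{2}$$

The largest weight is $v_{ii'}$. Define the *level* $k=k_i\ge1$ by $2^{-k-1}<v_{ii'}\le2^{-k}$, so that $t_{k+1}<T_i-d_i^2\le t_k$. For integers $q\ge0$, Lemma 1 gives $t_k-qr_k^2\le t_{k+qn}$. Consequently

$$v_{ij}\le2^{-k-qn}\quad\text{if }\|\mathbf x_i-\mathbf x_j\|^2-d_i^2\ge qr_k^2,\tag{3}$$

$$v_{ij}\ge2^{-k-1-n}\quad\text{if }\|\mathbf x_i-\mathbf x_j\|\le r_{k+1}.\tag{4}$$

*Step 2: a counting principle.* Call a set $I$ of indices *sparse* if, for each $j$ and each integer $q\ge1$, at most $(Cq)^n$ indices $i\in I\setminus\{j\}$ satisfy

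$$\|\mathbf x_i-\mathbf x_j\|^2-d_i^2<q\,r_{k_i}^2.\tag{5}$$

Group the indices by the least $q$ for which (5) holds. For a sparse set, (3) then yields

$$\sum_{i\in I}2^{k_i}=2\sum_j\sum_{i\in I\setminus\{j\}}2^{k_i}v_{ij}\le2N\sum_{q\ge1}\big(Cq\,2^{1-q}\big)^n\le C^nN.\tag{6}$$

We also use the cone argument of Stone (1977). The space around $\mathbf x_j$ can be covered by $C^n$ cones of angular diameter at most $\pi/6$. If $\mathbf x_h$ and $\mathbf x_i$ lie in one cone, with $\mathbf x_h$ no farther from its apex, the law of cosines gives

$$\|\mathbf x_i-\mathbf x_h\|^2\le\|\mathbf x_i-\mathbf x_j\|^2-\tfrac12\|\mathbf x_h-\mathbf x_j\|^2.\tag{7}$$

In particular, each point is the nearest neighbor of at most $C^n$ others.

*Step 3: repaired indices with $d_i>r_{k_i+1}/2$.* Let $I$ consist of those of one level $k$. Their points are $cr_k$-separated.

Fix $j$, $q$, and a cone at $\mathbf x_j$. Among the indices of $I\setminus\{j\}$ in this cone that satisfy (5), let $i$ be farthest from $\mathbf x_j$. Any other such index $h$ has $d_i\le\|\mathbf x_i-\mathbf x_h\|$, so (5) and (7) imply

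$$\|\mathbf x_h-\mathbf x_j\|^2<2qr_k^2.$$

By the volume bound, $I$ is sparse. Thus $|I|\le C^n2^{-k}N$ by (6). A repaired index has $2^{-k}<4\eta$ by (2). Summing over these levels gives at most $C^n\eta N$ indices.

*Step 4: repaired indices with $d_i\le r_{k_i+1}/2$.* From those of level $k$, choose a maximal $r_{k+1}/2$-separated subset $I_k$. Put $I=\bigcup_kI_k$.

For each index $h$ under consideration at level $k$, there is an $i\in I_k$ such that both $\mathbf x_h$ and $\mathbf x_{h'}$ lie within $r_{k+1}$ of $\mathbf x_i$. One of these two points has a label different from $\theta_i$. By (2) and (4), at most $2^{k+n+2}\eta$ points within that distance have such a label. Each of them arises from at most $1+C^n$ choices of $h$. The number of indices under consideration is therefore at most

$$C^n\eta\sum_{i\in I}2^{k_i}.\tag{8}$$

To apply (6) to all levels together, we thin $I$. Go through it in order of decreasing level, and discard $h$ if some index $i$ already kept satisfies

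$$\|\mathbf x_h-\mathbf x_i\|<\frac{k_i-k_h}{2n}\,r_{k_h}.$$

Let $I^*$ be the set kept. By the volume bound, a kept index $i$ causes at most $C^n(1+q/(2n))^n\le C^ne^{q/2}$ discards at level $k_i-q$. Since $e^{1/2}<2$,

$$\sum_{i\in I}2^{k_i}\le C^n\sum_{i\in I^*}2^{k_i}.\tag{9}$$

Fix $j$ and $q$. An index of $I^*$ satisfying (5) lies within $2\sqrt q\,r_{k_i}$ of $\mathbf x_j$. Two such indices with $k_h<k_i$ are thus within $4\sqrt q\,r_{k_h}$ of each other. As both were kept, $k_i-k_h\le8n\sqrt q$. So at most $1+8n\sqrt q$ levels occur, each with at most $(C\sqrt q)^n$ indices. Hence $I^*$ is sparse, and (6), (8) and (9) finish the proof. ∎

*Proof of Theorem 2.* Draw $N=M+1$ independent patterns, and set

$$S=\{i:\theta_i=\theta^*(\mathbf x_i)\ne\theta_{i'}\},\qquad A=\frac1N\sum_{i\in S}w(\mathbf x_i).$$

Given all the features and the other labels, $\theta_i=\theta^*(\mathbf x_i)$ has probability at least $1/2$. By (1), $EA\ge(P_M-P_B)/2$. Applying (1) to the enlarged problem, with each pattern in turn as the input, gives

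$$Q_M-P_B\ge E\Big[\frac1N\sum_{i\in S}w(\mathbf x_i)e_i\Big],$$

where the expectation includes an independent $\mathbf z_0$ distributed as $\mathbf z$.

Since $w\le1$, Lemma 2 shows that the bracketed quantity is at least $\eta(A-C^n\eta)$ for every $\eta>0$. It is therefore at least $A^2/(4C^n)$. Jensen's inequality gives the first bound of the theorem.

For the second bound, condition on all original features and labels. With probability $1/M$, the reference pattern nearest in $\mathbf x$ is also nearest in $\mathbf z$, and then the two classifiers agree. Now use (1). ∎

### 4.2 LIMITS ON THE EXPONENT

Theorem 2 gives $\beta\le\min(2\alpha,\alpha+1)$. The other upper bounds in Theorem 4 follow from two claims: $\beta\le1$ when $\mathbf z$ is normal, and $\alpha\ge\min(\beta,1)$ when $\mathbf x$ is tame.

For an open ball $B$ in either feature space, let $\phi(B)$ be the smaller of the two probabilities that a pattern lies in $B$ and has a specified class. Write $3B$ for the concentric ball of three times the radius.

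**Lemma 3** *If $(M-1)\phi(3B)\le1/4$, the probability that the input lies in $B$ and is misclassified is at least $M\phi(B)^2/2$.*

*Proof.* Let $\omega$ be the class attaining $\phi(3B)$. An input of class $\omega$ in $B$ is misclassified if the sample has no pattern of class $\omega$ in $3B$ and has one of the other class in $B$. Choose a part of the other class in $B$ with probability exactly $\phi(B)$. The event just described has probability at least

$$\phi(B)\cdot M\phi(B)\big(1-2\phi(3B)\big)^{M-1}\ge M\phi(B)^2/2.\qquad∎$$

**Normal features.** Fix $r$ so that both classes have positive probability in $\{\|\mathbf x\|<r/2\}$. For large $M$, choose $\mathbf z_M$ with $\Pr(\|\mathbf z-\mathbf z_M\|<3r)=1/(4M)$. Then $\|\mathbf z_M\|=O(\sqrt{\log M})$, so the normal density varies on this ball by a factor $e^{O(\sqrt{\log M})}$.

The ball $B$ of radius $r$ about $(\mathbf 0,\mathbf z_M)$ thus has $\phi(3B)\le1/(4M)$ and $\phi(B)\ge M^{-1-o(1)}$. Lemma 3 gives $Q_M\ge M^{-1-o(1)}$, so $\beta\le1$.

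**Tame features.** We may assume $\beta>0$. Fix $0<\gamma<\gamma+\delta<\min(\beta,1)$, so that $Q_M\le CM^{-\gamma-\delta}$.

For $r>0$, consider the balls of radius $r$ centered on a maximal $r/4$-separated subset of $\mathbf R^n$. Let $K(r,t)$ count those with $\phi(B)\ge t$, and put $\rho=\min(r,1)$. We first show that

$$K(r,t)\le C\rho^{m\gamma}t^{\gamma-1}.\tag{10}$$

The density of $\mathbf z$ is bounded below on some ball. So there are at least $c\rho^{-m}$ points of $\mathbf R^m$, $r$-separated, whose $r$-neighborhoods each have probability at least $c\rho^m$. Pair them with the centers counted by $K(r,t)$. This gives $K'\ge c\rho^{-m}K(r,t)$ balls of radius $2r$ in $\mathbf R^{n+m}$, with $r/4$-separated centers and with $\phi\ge\tau:=ct\rho^m$.

Put $\Lambda=3^{(n+m)/\delta}$. Triple each radius repeatedly, stopping at the first ball $B$ with $\phi(3B)\le\Lambda\phi(B)$. This takes at most $\log(1/\tau)/\log\Lambda$ steps. By the volume bound, no point lies in more than $C\tau^{-\delta}$ of the resulting balls.

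Assign to each resulting ball the largest power of two $M$ with $(M-1)\phi(3B)\le1/4$. Then $1/(8\phi(3B))\le M\le1/\tau$. By Lemma 3, this ball carries error probability at least $c/M$ at sample size $M$. Summing over the balls and using the overlap bound,

$$K'\le C\tau^{-\delta}\sum_{M=2^i\le1/\tau}MQ_M\le C\tau^{\gamma-1}.$$

This proves (10).

We now bound $P_M$ by a covering argument in the spirit of Kulkarni and Posner (1995). Among $N=M+1$ independent patterns, the expected number of indices with $\theta_{i'}\ne\theta_i$ is $NP_M$. Consider those with $r/4<d_i\le r/2$. Each lies, together with its neighbor, in one of our balls of radius $r$, and each ball accounts for at most $C$ of them. A ball $B$ receives both labels with probability at most $\min(1,N\phi(B))$. The expected number of these indices is therefore at most

$$C\sum_B\min(1,N\phi(B))=CN\int_0^{1/N}K(r,t)\,dt\le C\rho^{m\gamma}N^{1-\gamma}.$$

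Summing over all dyadic $r\le8\exp(N^\delta)$ gives $CN^{1-\gamma+\delta}$. Larger distances require a pattern with $\|\mathbf x\|>\exp(N^\delta)$. By tameness and Markov's inequality, the probability of this decays faster than every power of $N$.

Thus $P_M\le CM^{-\gamma+\delta}$. Letting $\delta\to0$ and $\gamma\to\min(\beta,1)$ proves the second claim. ∎

## 5 THREE CONSTRUCTIONS

We describe each problem by *atoms*, each belonging to one class. Spreading the atoms uniformly over small disjoint balls then gives a density with $P_B=0$.

### 5.1 A FIXED SAMPLE SIZE

We prove Theorem 3(a). For $n\ge2$, choose a maximal set of unit vectors $\mathbf u_j\in\mathbf R^{n-1}$ with mutual distances greater than one. A cap of angular radius $\pi/3$ has relative measure at most $e^{-(n-1)/8}$ (Ball, 1997), so there are $J_n\ge e^{(n-1)/8}$ such vectors. Set $J_1=1$, and let

$$J=\min(J_n,\lfloor\varepsilon M\rfloor),\qquad G=\lfloor\varepsilon M/J\rfloor.$$

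A *block* consists of two heavy atoms $(\mathbf 0,\pm\frac12)$ and $J$ pairs of light atoms $(\mathbf u_j,\pm\frac12)$, the sign giving the class. For $n=1$, use heavy atoms $\pm\frac32$ and light atoms $\pm\frac12$. A light atom is at distance one from its partner and from the heavy atom of its own class. All other atoms are farther away.

Take $G$ widely separated blocks. Give each light atom probability $1/M$, for a total between $\varepsilon$ and $2\varepsilon$. Divide the rest equally among the heavy atoms. Each receives a probability $h$ with $s:=Mh\ge J/(4\varepsilon)$.

Magnify the configuration. As the magnification grows, the only effect of $\mathbf z$ is to break ties uniformly among reference patterns. In this limit, an error requires either that the input's own heavy atom be unsampled, or that a light input choose its partner over that heavy atom. Given a light input, the latter has probability at most $1/s$. The limiting error is thus at most

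$$e^{-s}+2\varepsilon/s\le10\varepsilon/s\le40\varepsilon^2/J.$$

Fix a magnification for which $Q_M<41\varepsilon^2/J$.

Finally, move each light atom a distance $\delta$ toward its partner, and spread all atoms over balls of radius $\delta/10$. With $\mathbf z$ present, ties have probability zero, so the bound on $Q_M$ persists for small $\delta$. Without $\mathbf z$, a light input is misclassified whenever its own atom is unsampled and its partner is sampled. This has probability

$$(1-1/M)^M-(1-2/M)^M\ge c.$$

Hence $c\varepsilon\le P_M\le2\varepsilon+e^{-s}\le6\varepsilon$. Since $1/J\le1/J_n+2/(\varepsilon M)$, the result follows. ∎

### 5.2 ONE PROBLEM FOR ALL SAMPLE SIZES

We now attain the entries of Theorem 4. For $j\ge1$, put $\lambda_j=10^j$ and place heavy, guard and light atoms in the plane at

$$H_j^\pm=\lambda_j(\pm1,0),\qquad G_j^\pm=\lambda_j(\pm1,\tfrac14),\qquad L_j^\pm=\lambda_j(\pm1,2).$$

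The sign gives the class. Up to one normalizing constant, their probabilities are as follows, where $b=1/(1-\alpha)$.

| | heavy, $h_j$ | guard, $g_j$ | light, $l_j$ |
|---|---|---|---|
| $\alpha<1$ | $1/(j\log^2(j+1))$ | $j^{-b}$ | $j^{-b}$ |
| $\alpha\ge1$ | $2^{-\sqrt j}$ | $2^{-j}$ | $2^{-(\alpha+1)j/2}$ |

The second distribution is tame.

**Distances.** Let the input $\mathbf x$ be an atom of index $j$, and by symmetry take its sign to be positive. Compare atoms $\mathbf y$ by the score $s(\mathbf y)=\|\mathbf y\|^2-2\,\mathbf x\cdot\mathbf y$, which differs from squared distance by a constant. Direct calculation gives three facts.

1. For $k\le j$, we have $s(H_k^+)\le-\lambda_k\lambda_j$.
2. Every atom of the wrong class has positive score, unless $\mathbf x=L_j^+$ and the atom is $L_i^-$ with $i\le j$.
3. If $\mathbf x=L_j^+$, then $s(L_i^-)\ge-6\lambda_i\lambda_j$. Also $s(L_j^-)=s(H_j^+)=-\lambda_j^2$ and $s(G_j^+)<-1.9\lambda_j^2$.

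So $H_1^+$ beats every wrong atom apart from the exceptions in fact 2. Among those, $L_i^-$ loses to every $H_k^+$ with $i<k\le j$, and $L_j^-$ loses to $G_j^+$. Each of these comparisons has a margin of at least $9\lambda_j$.

For large $M$, let $I=I(M)$ be the largest integer such that $h_k,g_k\ge(\log M)^2/M$ for all $k\le I+1$. All heavy and guard atoms with these indices are sampled, except with *negligible* probability, meaning smaller than every power of $1/M$.

Move each light atom of index $j$ a distance $\delta_j$ toward its partner, and spread the atoms of that index over discs of radius $\delta_j/10$. If all $\delta_j$ are below a small constant, the margins above remain at least $\lambda_j$.

For each $j$, only finitely many $M$ have $I(M)<j$. We can therefore choose $\delta_j$ so small that, for all those $M$, an input from $L_j^+$ selects a pattern from $L_j^-$ with probability at most $2l_j/h_j$ when $\mathbf z$ is used. Indeed, as $\delta_j\to0$, the probability that the best pattern from $L_j^-\cup H_j^+$ comes from $L_j^-$ tends to at most $l_j/(l_j+h_j)$. We make this choice for uniform and normal $\mathbf z$ simultaneously.

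**The error with a uniform feature.** A feature uniform on $[0,1]$ adds at most one to a squared distance, so it cannot overturn the margins. Outside a negligible event, an error therefore involves a light input of index $j$ and a light winner of index $i$, with $I<i\le j$.

If $i<j$, then $L_i^-$ is sampled while none of $H_{i+1}^+,\dots,H_j^+$ is. By considering the first pattern to land in their union, this has probability at most $l_i/(h_{i+1}+\dots+h_j)$. Up to a negligible term,

$$Q_M\le4\sum_{j>I}\frac{l_j^2}{h_j}+2\sum_{I<i<j}\frac{l_il_j}{h_{i+1}+\dots+h_j}.\tag{11}$$

For $\alpha<1$, we have $I=M^{1/b-o(1)}$. The last denominator is at least $\min(j-i,i)\,h_{2i}$, and

$$\sum_{j>i}\frac{l_j}{\min(j-i,i)}\le Cl_i\log(i+1).$$

Thus (11) is at most $C\sum_{i>I}i^{1-2b}\log^3(i+1)=M^{-2\alpha+o(1)}$.

For $\alpha\ge1$, we have $2^{-I}=M^{-1+o(1)}$. Bounding each denominator below by $h_j$ shows that (11) is at most $C\,2^{-(\alpha+1)I+\sqrt I}=M^{-\alpha-1+o(1)}$.

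**The error without the feature.** Before the perturbation, every atom other than $L_j^\pm$, $G_j^+$ and $H_j^+$ has squared distance at least $4.05\lambda_j^2$ from $L_j^+$. The partner $L_j^-$ has squared distance $4\lambda_j^2$, and the perturbation makes it closer than $H_j^+$. An input from $L_j^+$ is therefore misclassified if $L_j^-$ is sampled while $L_j^+$ and $G_j^+$ are not. Since $l_j\le g_j$, for large $M$,

$$P_M\ge cM\sum_{j:\,g_j\le1/M}l_j^2\ge cM^{-\alpha}.$$

Theorem 2 supplies the opposite bounds for both errors. Hence

$$P_M=M^{-\alpha+o(1)},\qquad Q_M=M^{-\min(2\alpha,\alpha+1)+o(1)}.$$

**The error with a normal feature.** Outside a negligible event, all $M+1$ normal values have magnitude less than $\frac12\log M$. The preceding argument then applies to inputs with $\lambda_j\ge(\log M)^2$.

There remain $O(\log\log M)$ atoms. Divide each into $O(\log M)$ cells according to the unit interval containing $\mathbf z$. An input is classified correctly if its cell is sampled. A cell of probability $p$ therefore contributes error at most $p(1-p)^M\le1/M$. Thus $Q_M\le M^{-\min(2\alpha,1)+o(1)}$.

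**Tame problems with $\alpha<1$.** For the remaining row of the table, use small discs centered at $(10j,0)$, with alternating classes and probabilities $p_j\propto j^{-b}$. This distribution is tame. Without $\mathbf z$, an error occurs when the input's disc is unsampled and the next one is sampled. Hence $P_M\ge cM\sum_{p_j\le1/M}p_jp_{j+1}\ge cM^{-\alpha}$.

For either choice of $\mathbf z$, the cell argument bounds both $P_M$ and $Q_M$, up to a negligible term, by

$$\sum_j\min\Big(p_j,\frac{C\log M}{M}\Big)=M^{-\alpha+o(1)}.$$

Together with Section 4.2, this proves Theorem 4. ∎

### 5.3 A FEATURE THAT IS NOT LOG-CONCAVE

We prove Theorem 3(b). The construction uses the known fact that equality of two indices can be encoded by the sign of an inner product in bounded dimension (see Paturi and Simon, 1986). For $1\le j\le M$, put

$$\mathbf u_j=\Big(\cos\frac jM,\ \sin\frac jM,\ 1\Big),\qquad \mathbf v_j=\Big(\cos\frac jM,\ \sin\frac jM,\ -\cos\frac1{2M}\Big).$$

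Then $\mathbf u_i\cdot\mathbf v_j$ is positive for $i=j$ and negative otherwise. All $\mathbf u_i\cdot\mathbf u_j$ and $\mathbf v_i\cdot\mathbf v_j$ are positive.

Place atoms $A_j=R^{2j}\mathbf u_j$ of class $\omega_1$ and $B_j=R^{2j-1}\mathbf v_j$ of class $\omega_2$, each with probability $1/(2M)$. For large $R$, comparison of scores shows that:

- the atoms nearest to $A_j$ are, in order, $A_j,B_j,A_{j-1},\dots,A_1$;
- the atoms nearest to $B_j$ are, in order, $B_j,\dots,B_1$.

These orders persist when the atoms are spread over small balls. With probability at least $c$, the atom $B_j$ is sampled and $A_j$ is not. So $P_M\ge c$.

Let $\mathbf z$ be uniform on a union of $K=\lceil\sqrt M\rceil$ equal intervals. Make them short enough to preserve these orders, and far enough apart that a pattern in the input's interval always beats one outside it.

For an input of index $j$, an error requires one of two events within its interval. Either the input is from $A_j$ and $B_j$ is sampled, or no atom of the input's class with index at most $j$ is sampled. Hence

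$$Q_M\le\frac1{2K}+\frac1M\sum_{j=1}^Me^{-j/(2K)}\le CM^{-1/2}.\qquad∎$$

## 6 DISCUSSION

Theorem 2 can be read as a guarantee for feature selection. If deleting independent log-concave features leaves $n$ coordinates, then an excess error of $\varepsilon$ becomes at most $C^n\sqrt\varepsilon$, at every sample size. Theorem 3 shows that a loss of this form can occur even though the deleted features carry no information.

Theorem 4 identifies a setting in which the recommendation of Snapp, Psaltis and Venkatesh holds without smoothness. When the Bayes error is zero and the remaining features are tame, deleting irrelevant normal coordinates never lowers the convergence exponent. The statement fails if tameness is dropped, or if the coordinates are uniform instead of normal.

The same table applies to problems with uniform label noise. If $w(\mathbf x)$ is a positive constant $w$, then $P_M-P_\infty$ and $Q_M-P_\infty$ equal $w^2$ times the corresponding errors for the labels $\theta^*(\mathbf x)$, where $P_\infty=(1-w^2)/2$. For general overlapping classes, Theorem 2 still applies, but we have not classified the rates of approach to $P_\infty$. Our examples of a larger exponent use near ties and unbounded features. The largest exponent for bounded features with $\alpha\ge1$ remains open, as does the best base $C$ in Theorem 2.

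### References

Ball, K. (1997), "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, pp. 1–58.

Carbery, A. and J. Wright (2001), "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbf R^n$," *Math. Res. Lett.*, 8, pp. 233–248.

Cover, T. M. and P. E. Hart (1967), "Nearest neighbor pattern classification," *IEEE Trans. Info. Theory*, 13, pp. 21–27.

Kobak, D., J. Lomond and B. Sanchez (2020), "The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization," *J. Mach. Learn. Res.*, 21.

Kulkarni, S. R. and S. E. Posner (1995), "Rates of convergence of nearest neighbor estimation under arbitrary sampling," *IEEE Trans. Info. Theory*, 41, pp. 1028–1039.

Langley, P. and W. Iba (1993), "Average-case analysis of a nearest neighbor algorithm," *Proc. 13th IJCAI*, pp. 889–894.

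Mentch, L. and S. Zhou (2022), "Getting better from worse: augmented bagging and a cautionary tale of variable importance," *J. Mach. Learn. Res.*, 23.

Paturi, R. and J. Simon (1986), "Probabilistic communication complexity," *J. Comput. System Sci.*, 33, pp. 106–123.

Prékopa, A. (1973), "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, 34, pp. 335–343.

Psaltis, D., R. R. Snapp and S. S. Venkatesh (1994), "On the finite sample performance of the nearest neighbor classifier," *IEEE Trans. Info. Theory*, 40, pp. 820–837.

Snapp, R. R., D. Psaltis and S. S. Venkatesh (1991), "Asymptotic slowing down of the nearest-neighbor classifier," *Advances in Neural Information Processing Systems*, 3.

Snapp, R. R. and S. S. Venkatesh (1998), "Asymptotic expansions of the $k$ nearest neighbor risk," *Ann. Statist.*, 26, pp. 850–878.

Stone, C. J. (1977), "Consistent nonparametric regression," *Ann. Statist.*, 5, pp. 595–620.
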